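# How Much Momentum Can a Concave Penalty Bear? Sharp Thresholds for Accelerated Robust Low-Rank Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistical guarantees of robust low-rank learning (RoLL) concern fixed points of a thresholding map, while its solver RAPID combines Nesterov momentum with a nonconvex penalty. We ask how much momentum the penalty tolerates before the iterates stop approaching a fixed point. Let $\omega$ be the concavity of the penalty divided by the smoothness constant of the loss. The critical momentum is exactly $1-\omega/2$ for quadratic losses and $\sqrt{1-\omega}$ for general convex smooth losses. Standard penalties are essentially extremal. For least squares, the critical value is $1/2$ for every discontinuous thresholding rule, and $1-(1+o(1))\omega/2$ for SCAD and MCP as $\omega\to0$. Finally, we construct outlier-free Gaussian regressions on which RoLL with SCAD, started at zero with Nesterov's schedule, fails to converge with probability tending to one. Its average prediction error exceeds the minimax rate by any prescribed multiple of $\log n$, whereas subcritical momentum attains that rate on the same data.

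## 1 Introduction

Nonconvex penalties allow a multivariate regression to reduce rank and discard outliers without shrinking large signals. Given $Y\in\mathbb R^{n\times m}$ and $X\in\mathbb R^{n\times p}$, the RoLL framework of Hu et al. [5] minimizes

$$F(B,C)=l(XB+C;Y)+\sum_i P_B(\sigma_i(B);\lambda_B)+\sum_i P_C(\|c_i\|_2;\lambda_C), \tag{1}$$

where $\sigma_i(B)$ are the singular values of $B$ and $c_i$ are the rows of $C$. Write $x=(B,C)$ and $F=f+P$, where the loss $f$ is $\mathcal L$-smooth. The error bound of [5, Theorem 4.3] applies, under a regularity condition, to *F-estimators*. These are the solutions of

$$x\in\mathrm{prox}_{P/\mathcal L}(x-\nabla f(x)/\mathcal L).$$

The accompanying algorithm, RAPID, iterates

$$M_t=x_t+\beta_t(x_t-x_{t-1}),\qquad u_t=M_t-\nabla f(M_t)/\mathcal L,\qquad x_{t+1}\in\mathrm{prox}_{P/\mathcal L}(u_t). \tag{2}$$

RAPID inherits the error bound if it terminates at a fixed point. Its convergence inequality [5, Theorem 5.1] does not establish termination, because it contains terms of unknown sign when $P$ is nonconvex. The experiments in [5] use the nonconvex SCAD penalty.

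Each penalty in [5] has a *critical number* $\mathcal L_\Theta$, its maximal concavity. This number enters the statistical theory but plays no part in choosing $\beta_t$. We therefore ask: *how much momentum does a penalty with a given critical number tolerate, and does exceeding it have a statistical cost?*

Our **contributions** are the following.

(1) We determine the critical momentum for quadratic losses and for convex smooth losses. Above it, there are attracting cycles. Within (1) itself, the optimality gap can grow by an arbitrary factor once the quadratic-loss threshold is exceeded.

(2) We show that the quadratic-loss threshold is attained by every discontinuous thresholding rule, and asymptotically by SCAD and MCP.

(3) We prove that Nesterov's schedule can destroy the minimax rate of RoLL, using zero initialization and the tuning prescribed in [5].

**Notations.** Norms are Euclidean or Frobenius, except that $\|X\|_2$ is the spectral norm. We write $\|v\|_H^2=\langle v,Hv\rangle$ and $\Delta_\psi(v,w)=\psi(v)-\psi(w)-\langle\nabla\psi(w),v-w\rangle$. For a sequence $z_t$, put $\tilde z_t=z_t+\beta_t(z_t-z_{t-1})$. A run starts *from rest* if $x_{-1}=x_0$. The projection of $s$ onto $[-\delta,\delta]$ is $[s]_\delta$.

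## 2 Related Work

**Robust Low-rank Learning.** Thresholded mean-shift parameters were studied by She and Owen [13] and combined with rank reduction by She and Chen [12]. RoLL extends this approach to general losses, and its acceleration builds on [14]. The usual nonconvex penalties are SCAD [3] and MCP [16].

**Momentum without Convexity.** Li and Lin [9] noted that convergence of the unmodified accelerated method [1] to a critical point was unknown, and added a monitoring step. Theorem 5.1 shows that the unmodified method fails already for least squares with SCAD.

The closest sufficient conditions are the following. The argument of Wen, Chen and Pong [15] gives $\sup_t\beta_t<\sqrt{1-\omega}$, which permits no momentum for a rank or $\ell_0$ penalty. Ochs's conditions for the heavy-ball variant [11] yield $1-\omega/2$ when the loss is absent. We obtain that value for all quadratic losses by working in the metric of the surrogate of [2]. Accelerated hard thresholding has also been analyzed under restricted isometry conditions [6]. Our main contribution is the necessity of the thresholds, including for the penalties used in practice.

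**Cycles of First-order Methods.** The heavy-ball method can cycle on strongly convex functions [4, 7]. We borrow from Goujaud, Taylor and Dieuleveut [4] the use of regular polygons, both as orbits and in the objective. Nesterov's method behaves differently: it converges linearly on strongly convex composite problems over a range of momenta [10], and the cycles below come from the concavity of the penalty.

## 3 Momentum and Concavity

RAPID generates $\beta_t$ from curvature guesses $\mu_t$. With $\rho_t=\mathcal L-\mu_t$ and $\theta_0\in(0,1]$,

$$\frac{\theta_t^2}{1-\theta_t}=\frac{\theta_{t-1}(\rho_{t-1}\theta_{t-1}+\mu_{t-1})}{\rho_t},\qquad \beta_t=\frac{\rho_{t-1}\theta_t(1-\theta_{t-1})}{\rho_{t-1}\theta_{t-1}+\mu_{t-1}}.$$

Two cases matter here.

- If $\mu_t\equiv0$, then $\beta_t=(1-\theta_{t-1})\sqrt{1-\theta_t}$ increases to one. This is *Nesterov's schedule*.
- If $\mu_t\equiv\mu>0$ and $\theta_0=\theta$ solves $(\mathcal L-\mu)\theta^2=\mu(1-\theta)$, then $\beta_t\equiv(1-\theta)^2$. Every constant momentum in $(0,1)$ arises in this way.

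Throughout, $f$ is convex, $P$ is proper and lower semicontinuous, and both are bounded below.

**Definition 3.1.** *(Relative Concavity)* For $\omega\in(0,1)$, the penalty has relative concavity $\omega$ if $P+\omega\mathcal L\|\cdot\|^2/2$ is convex. By convention, every penalty has relative concavity $1$.

For the scalar penalties $P_\Theta$ of [5], the function $P_\Theta(s)+\mathcal L_\Theta s^2/2$ is even and convex. Convexity passes to row norms and singular values [8], so in (1) we may take $\omega=\min(1,\mathcal L_\Theta/\mathcal L)$.

**Definition 3.2.** *(Trap)* A problem has a trap at momentum $\beta$ if there is a nonempty open set of initial pairs $(x_{-1},x_0)$ from which iteration (2), with $\beta_t\equiv\beta$, stays bounded and satisfies

$$\liminf_t\|x_{t+1}-x_t\|>0,\qquad\liminf_t\|u_{t+1}-u_t\|>0.$$

The *critical momentum* of a class of problems is the infimum of the $\beta\ge0$ at which some member has a trap.

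## 4 Theoretical Analysis

### 4.1 The Critical Momentum

Define

$$\beta^*=\begin{cases}1-\omega/2&\text{for quadratic losses},\\ \sqrt{1-\omega}&\text{for convex smooth losses}.\end{cases}$$

These are the arithmetic and geometric means of $1$ and $1-\omega$.

**Theorem 4.1.** *Let $P$ have relative concavity $\omega$, and suppose $0\le\beta_t\le\bar\beta<\beta^*$. From every initial pair, $\sum_t\|u_{t+1}-u_t\|^2<\infty$ and every cluster point of $x_t$ is an F-estimator. If $\omega<1$, then also $\sum_t\|x_{t+1}-x_t\|^2<\infty$. A run from rest satisfies $F(x_t)\le F(x_0)$ for all $t$.*

**Theorem 4.2.** *For either class of losses, every $\omega\in(0,1]$ and every $\beta\in(\beta^*,1)$, some loss in the class and some penalty of relative concavity $\omega$ have a trap at $\beta$. Hence the critical momentum is exactly $\beta^*$.*

For a constant curvature guess and small $\omega$, the boundary lies at $\mu=(1+o(1))\mathcal L_\Theta^2/(16\mathcal L)$. The acceptance test $R_t\ge0$ in the line search of [5] does not detect this boundary (Remark A.1).

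The descent property in Theorem 4.1 is also sharp, even within RoLL and its own class of penalties.

**Theorem 4.3.** *Let $\omega\in(0,1)$, and let $\beta_t\in[0,1]$ be nondecreasing with limit greater than $1-\omega/2$. For every $\Gamma>0$, there is an instance of (1) with a quadratic loss, $\mathcal L=1$ and a penalty $P_\Theta$ with $\mathcal L_\Theta=\omega$, such that the run from rest at zero satisfies, for some $T$,*

$$F(x_T)-\min F\ge\Gamma\{F(0)-\min F\}>0.$$

### 4.2 Standard Penalties

The preceding examples are free to choose the penalty. We now fix the penalty and choose only the loss.

**Theorem 4.4.** *Let $P(x)=\sum_jP_0(x_j)$.*

*(a) Suppose $\mathrm{prox}_{P_0/\mathcal L}$ has a jump. For every $\beta\in(1/2,1]$, some least-squares loss with smoothness constant $\mathcal L$ and condition number at most $2$ has a trap at $\beta$.*

*(b) Suppose $P_0$ is even, continuous, piecewise quadratic with finitely many pieces, and $C^1$ on $(0,\infty)$. Assume $P_0'(0+)>0$ and $\mathcal L_\Theta=\max(-P_0'')>0$. Fix $\chi\in(0,1)$. For all sufficiently large $\mathcal L$ and every $\beta\in[1-\chi\mathcal L_\Theta/(2\mathcal L),1]$, some strongly convex least-squares loss with smoothness constant $\mathcal L$ has a trap at $\beta$.*

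Together with Theorem 4.1, this gives the following values for least squares.

| Penalty | Critical momentum |
|---|---|
| $\ell_0$, bridge, or any other discontinuous rule | $1/2$ |
| SCAD with parameter $a$, as $\mathcal L\to\infty$ | $1-(1+o(1))/\{2(a-1)\mathcal L\}$ |
| MCP with parameter $\gamma$, as $\mathcal L\to\infty$ | $1-(1+o(1))/(2\gamma\mathcal L)$ |

The same values hold in trace regression for the rank penalty and for SCAD or MCP on singular values. To see this, place $x$ on the diagonal of a matrix and add $\mathcal L/2$ times the squared off-diagonal entries to the loss. Every $u_t$ is then diagonal.

## 5 The Statistical Cost of Nesterov Momentum

A trap might be harmless if it were inaccessible from the usual starting point, or stayed close to a good estimator. Neither is guaranteed.

Consider (1) with $m=1$, $p=3$, loss $\|Y-XB-C\|^2/2$, and SCAD with parameter $a>2$ for both penalties. Use the tuning of [5, Theorem 4.3],

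$$\lambda_B=2A\sigma,\qquad\lambda_C=A\sigma\sqrt{1+\log n},$$

with any fixed $A\ge2$. The data contain no outliers: $Y=XB^*+\mathcal E$ with $\mathcal E\sim N(0,\sigma^2I)$. Put

$$\mathrm{Err}_t=\|XB_t+C_t-XB^*\|^2.$$

The minimax order of this error is $\sigma^2$.

**Theorem 5.1.** *Fix $\Gamma>0$ and a schedule $\beta_t\in[0,1]$ with $\beta_t\to1$ and $\beta_t>0$ for $t\ge2$, such as Nesterov's. There are deterministic designs $X\in\mathbb R^{n\times3}$ with $\|X\|_2=1$, so that $\mathcal L=2$, and coefficients $B^*$ for which the following hold with probability tending to one as $n\to\infty$. All runs start from rest at zero.*

*(a) With the given schedule, the iterates do not converge, and*

$$\liminf_{N\to\infty}\frac1N\sum_{t=1}^N\mathrm{Err}_t\ge\Gamma\sigma^2\log n.$$

*(b) With any nonnegative schedule satisfying $\sup_t\beta_t<1-1/\{4(a-1)\}$,*

$$\limsup_t\mathrm{Err}_t\le\|\Pi\mathcal E\|^2\sim\sigma^2\chi^2_4,$$

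*where $\Pi$ is a fixed orthogonal projection of rank four.*

In this example, the shift of one high-leverage observation oscillates. On each pass it lands just short of zero, where the penalty pushes it forward. Its next step carries it into the flat part of SCAD, so it never meets the opposing slope. These pushes replace the energy dissipated by the loss. For the customary $a=3.7$, capping the momentum at $0.9$ restores the minimax rate.

## 6 Conclusion

The critical number of a penalty determines how much momentum can safely be used to compute an F-estimator. The worst-case limit is exact for quadratic and for convex smooth losses, and standard penalties essentially attain it. Nesterov's schedule eventually exceeds it for every $\omega>0$, and the resulting failure can be statistical as well as numerical. Truncating $\beta_t$ below $\beta^*$ ensures that all cluster points are F-estimators, without extra function evaluations.

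## A Technical Details

### A.1 Proof of Theorem 4.1

Rescale so that $\mathcal L=1$. Put $\psi=\|\cdot\|^2/2-f$, $g=\|\cdot\|^2/2+P$ and $d_t=x_t-x_{t-1}$. Then $F=g-\psi$, the function $\psi$ is convex and $1$-smooth, and $u_t=\nabla\psi(M_t)$. Since $x_{t+1}$ minimizes $g-\langle u_t,\cdot\rangle$,

$$g(x_t)-g(x_{t+1})\ge-\langle u_t,d_{t+1}\rangle+\tfrac{1-\omega}2\|d_{t+1}\|^2.$$

This uses strong convexity when $\omega<1$, and only minimality when $\omega=1$. Hence

$$F(x_t)-F(x_{t+1})\ge\tfrac{1-\omega}2\|d_{t+1}\|^2+\Delta_\psi(x_{t+1},M_t)-\Delta_\psi(x_t,M_t). \tag{A.1}$$

*Convex losses.* The first Bregman term is nonnegative, and the second is at most $\bar\beta^2\|d_t\|^2/2$. Thus $F(x_t)+\bar\beta^2\|d_t\|^2/2$ decreases by at least $(1-\omega-\bar\beta^2)\|d_{t+1}\|^2/2$ at each step.

*Quadratic losses.* Let $H=\nabla^2\psi$, so that $0\preceq H\preceq I$. The difference of the Bregman terms equals

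$$\tfrac12\|d_{t+1}\|_H^2-\beta_t\langle d_{t+1},Hd_t\rangle\ge\tfrac{1-\bar\beta}2\|d_{t+1}\|_H^2-\tfrac{\bar\beta}2\|d_t\|_H^2.$$

Thus $F(x_t)+\bar\beta\|d_t\|_H^2/2$ decreases by at least $(1-\omega/2-\bar\beta)\|d_{t+1}\|_H^2$.

Descent from rest follows in both cases. Since $F(x_1)<\infty$ and $F$ is bounded below, $d_t$ is square summable in the first case and $Hd_t$ is square summable in the second. Therefore $u_{t+1}-u_t$ and $u_t-\nabla\psi(x_{t+1})$ are square summable. If $\omega<1$, the proximal map is $(1-\omega)^{-1}$-Lipschitz, so $d_t$ is square summable in both cases.

If $x_{t+1}\to\hat x$ along a subsequence, then $u_t\to\nabla\psi(\hat x)$ along it. By lower semicontinuity, $\hat x$ minimizes $g-\langle\nabla\psi(\hat x),\cdot\rangle$, so it is an F-estimator. □

### A.2 Proof of Theorem 4.2

Identify $\mathbb R^2$ with $\mathbb C$. For a large even integer $K$, set

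$$\phi=2\pi/K,\qquad\zeta=e^{i\phi},\qquad D=1-\zeta^{-1},\qquad\mathcal S=\{z\ne0:|\arg z|<\phi/2\}.$$

If $x_t=\zeta^t$, then $M_t=G\zeta^{t+1}$, where $G=1-(1-\beta)D-\beta D^2$. Uniformly in $\beta\in[0,1]$,

$$\Re G=1+O(\phi^2),\qquad\Im G=-(1-\beta)\phi+O(\phi^3). \tag{A.2}$$

Let $\mathcal Q$ be the convex hull of the powers of $\zeta$. The interior of its normal cone at $\zeta^t$ is $\zeta^t\mathcal S$. Take $\mathcal L=1$, and let $P(x)=\omega(1-|x|^2)/2$ on $\mathcal Q$ and $+\infty$ elsewhere. The proximal step minimizes $(1-\omega)|x|^2/2-\langle u,x\rangle$ over $\mathcal Q$. Consequently,

$$u\zeta^{-t}-(1-\omega)\in\mathcal S\quad\Longrightarrow\quad\mathrm{prox}_P(u)=\{\zeta^t\}. \tag{A.3}$$

*Quadratic losses.* Take $f=0$ on the plane. An additional unpenalized coordinate with unit curvature makes $\mathcal L=1$ the exact smoothness constant. By (A.2),

$$\arg(G-1+\omega)=-(1-\beta)\phi/\omega+O(\phi^2).$$

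Since $(1-\beta)/\omega<1/2$, (A.3) gives $x_{t+1}=\zeta^{t+1}$ for large $K$.

*Convex losses.* Since $\beta^2>1-\omega$, we can choose $s$ with

$$\tfrac12\beta(1-\beta)<s<\min\{\beta(1-\beta),\tfrac12(\beta-1+\omega)\}.$$

Put $v=\beta-is\phi$ and $f=\mathrm{dist}^2(\cdot,v\mathcal Q)/2$. The gradient step is the projection onto $v\mathcal Q$. We have

$$\arg\frac{G-v}{v}=\Big(\frac{s}{\beta(1-\beta)}-1\Big)\phi+O(\phi^2),\qquad\arg(v-1+\omega)=-\frac{s\phi}{\beta-1+\omega}+O(\phi^2).$$

Both arguments lie in $(-\phi/2,\phi/2)$ for large $K$. The first gives $u_t=v\zeta^{t+1}$, and the second gives $x_{t+1}=\zeta^{t+1}$.

All these inclusions are strict. In either example, every initial pair near $(\zeta^{-1},1)$ therefore yields $x_t=\zeta^t$ for $t\ge1$. □

**Remark A.1.** Realize $\beta=(1-\theta)^2$ by a constant $\mu$ as in Section 3, so that $(1-\theta)\mu\le\theta^2$. On the quadratic cycle, the quantity $R_t$ of [5] satisfies

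$$2R_t=|1-G|^2-(1-\theta)\mu\beta^2|D|^2\ge\{(1-\beta)^2-\theta^2\}|D|^2>0,$$

where we used $\Re D\ge0$. The cycle passes the test $R_t\ge0$ at every step.

### A.3 Proof of Theorem 4.3

Set $\beta_0=0$, which does not affect a run from rest. Choose $0<\epsilon<\min(\omega,1/2)$ so small that

$$\kappa_t:=(1-\epsilon)(\beta_t-\tfrac12)-\tfrac{1-\omega}2$$

has a positive limit. Given $T$, put $b=T+2/\epsilon$ and

$$f(B,C)=\tfrac12\{\sqrt\epsilon\,(B-b)+\sqrt{1-\epsilon}\,C\}^2.$$

This is a quadratic RoLL loss with $n=p=m=1$ and $\mathcal L=1$.

Let $u_t=(1-\epsilon)(t+\beta_t)+\epsilon b$. Define an even continuous penalty by $P_B(0)=0$ and

$$B+P_B'(B)=u_t-(1-\omega)(t+1-B),\qquad t<B<t+1,\quad0\le t<T,$$

with $P_B'=\epsilon b$ beyond $T$. The derivative has slope $-\omega$ on each unit interval. Its jumps are upward, since $u_t-u_{t-1}\ge1-\epsilon>1-\omega$ and $P_B'(T-)\le\epsilon b$. Also $P_B'\ge1$ on $(0,\infty)$. Hence $P_\Theta(s;\lambda)=\lambda^2P_B(s/\lambda)\ge\lambda|s|$ is an admissible penalty in [5], with critical number $\omega$.

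Take $\lambda_B=1$ and $\lambda_C=b+F(0)$. Then $|\partial_Cf(B,0)|\le\lambda_C$ whenever $0\le B\le T$ or $|B|\le F(0)$. Thus $C_t=0$ while the extrapolated coefficient lies in $[0,T]$. Since $F\ge|B|$ and $f$ is convex, restricting to $C=0$ also leaves $\min F$ unchanged.

By construction, $\mathrm{prox}_{P_B}(u_t)=t+1$, so $B_t=t$ for $t\le T$. Integration gives $F(t+1,0)-F(t,0)=\kappa_t$. The function $F(\cdot,0)$ is concave on each unit interval of $[0,T]$, increases beyond $T$, and is no smaller at $-B$ than at $B\ge0$. Therefore

$$0<-\kappa_0\le F(0)-\min F\le\sum_{t\ge0}\max(-\kappa_t,0)<\infty.$$

The upper bound does not depend on $T$, whereas $F(x_T)-F(0)=\sum_{t<T}\kappa_t\to\infty$. □

### A.4 Proof of Theorem 4.4

Keep the notation of A.2, and write $\Theta=\mathrm{prox}_{P_0/\mathcal L}$. If $0\preceq H\prec I$ is singular, any affine map with linear part $H$ is the gradient step of a strongly convex least-squares loss with smoothness constant $\mathcal L$. We take $H$ proportional to $VV^\top$, where $V$ has two columns and rows $v_j\in\mathbb C$.

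**Part (a).** Suppose $\Theta$ jumps by $J>0$ at $\tau$. Let $v_j=\sqrt{2/K}\,i\zeta^{j+1/2}$ for $0\le j<K$. Then $V^\top V=I$ and $\sum_jv_j=0$. Use the gradient step $x\mapsto\epsilon VV^\top x+\tau\mathbf 1$ with $0<\epsilon\le1/2$, and set $w_t=V^\top x_t$.

The lines orthogonal to the $v_j$ bound the sectors $\zeta^t\mathcal S$. As $\epsilon\to0$, uniformly for $\tilde w_t$ in bounded subsets of these sectors,

$$w_{t+1}=\frac J2\sum_jv_j\,\mathrm{sgn}\langle v_j,\tilde w_t\rangle+o(1).$$

By rotation and reflection symmetry, the leading term equals $R\zeta^t$ on $\zeta^t\mathcal S$, for some $R>0$.

Since $\beta>1/2$, (A.2) gives $G\in\mathcal S$ for large $K$. Choose $r<R|\zeta-1|/3$ such that the closed disc of radius $3r$ about $RG$ lies in $\mathcal S$. Then take $\epsilon$ so small that the error term is below $r$ on this disc and its rotations. If $|w_t-R\zeta^t|<r$ for $t=-1,0$, induction gives the same inequality for all $t$. This is a trap.

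**Part (b).** Let $\omega=\mathcal L_\Theta/\mathcal L\to0$. Choose an even $K\asymp\omega^{-2/3}$ and put $g=\omega^{5/6}$, so that

$$\phi^2\ll\omega\ll g\ll\phi.$$

*Step 1: a planar cycle.* Given any $S=1+\omega+o(\omega)$, consider

$$\Psi(w)=Sw-g\sum_{k=0}^{K/2-1}i\zeta^k[\langle i\zeta^k,w\rangle]_\delta-g\sum_{k=0}^{K-1}\zeta^k[\langle\zeta^k,w\rangle-r]_\delta.$$

This map commutes with multiplication by $\zeta$. Write $S-1/G=z_1-iz_2$. By (A.2),

$$z_1=(1+o(1))\omega,\qquad|z_2|\le(\chi+o(1))\omega\phi/2.$$

Define $\alpha$, $\delta$ and $r$ by

$$\alpha=\arctan\frac{z_2}{g-z_1},\qquad g\{\delta\cot(\phi/2)+\phi^3\}=z_1\cos\alpha-z_2\sin\alpha,\qquad r=\cos\alpha+\delta-\phi^3.$$

Then $\delta=(1+o(1))\omega\phi/(2g)$. In particular,

$$|\sin\alpha|\le(\chi+o(1))\delta,\qquad\phi^3\ll\omega\ll\delta\ll\phi.$$

At $w=e^{-i\alpha}$, the two clipped arguments with $k=0$ are $-\sin\alpha$ and $-\delta+\phi^3$. Both lie in $(-\delta,\delta)$. All other arguments are strictly below $-\delta$, because $\sin(\phi-|\alpha|)>\delta$ and $\cos\alpha-\cos(\phi-|\alpha|)>\phi^3$. Using $\sum_{k=1}^{K/2-1}\zeta^k=i\cot(\phi/2)$, we obtain

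$$\Psi(e^{-i\alpha})=Se^{-i\alpha}-g\{\delta\cot(\phi/2)+\phi^3-i\sin\alpha\}=e^{-i\alpha}/G.$$

Thus $w_t=\zeta^te^{-i\alpha}/G$ solves $w_{t+1}=\Psi(\tilde w_t)$.

Near each $\tilde w_t$, the map $\Psi$ is affine with scalar slope $S-g\in(0,1)$. Both roots of $s^2-(S-g)(1+\beta)s+(S-g)\beta$ lie in the open unit disc. The cycle is therefore attracting.

*Step 2: realization by $P_0$.* Put $\lambda=P_0'(0+)/\mathcal L\asymp\omega$. On a fixed neighborhood of zero, $\Theta(u)=\kappa(u-[u]_\lambda)$ with $\kappa=1+O(\omega)$. Around some other point $u^\circ$, the map $\Theta$ is affine with slope $1/(1-\omega)$.

We use the gradient step $u=VV^\top x+b-RVw^\circ$, where $R=\lambda/(\delta\sqrt{g/\kappa})$ and $V,b,w^\circ$ are specified below. In the coordinate $w=R^{-1}V^\top x-w^\circ$, iteration (2) becomes

$$w_{t+1}=R^{-1}\sum_jv_j\Theta(R\langle v_j,\tilde w_t\rangle+b_j)-w^\circ.$$

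Each of the $3K/2$ summands in $\Psi$ has a unit direction $e_j$ and an offset $r_j\in\{0,r\}$. Give it a row $v_j=\sqrt{g/\kappa}\,e_j$, with $b_j=-\lambda r_j/\delta$. Near the cycle, the argument of $\Theta$ has size at most $3\lambda/\delta\to0$. This row therefore contributes $ge_j(s-[s]_\delta)$, where $s=\langle e_j,\tilde w_t\rangle-r_j$. Together these rows have Gram matrix $\eta I$, with $\eta=3gK/(4\kappa)\to0$.

Put $\eta'=1-\eta-\omega^2$. Add $N$ copies of each of the rows $\sqrt{\eta'/N}$ and $i\sqrt{\eta'/N}$, with $b_j=u^\circ$. For large $N$, their arguments stay in the affine piece around $u^\circ$. They contribute $\eta'\tilde w_t/(1-\omega)$ plus a constant, which we take as $w^\circ$.

Now $V^\top V=(1-\omega^2)I$. Near the cycle, the planar map is exactly $\Psi$, with

$$S=\kappa\eta+\eta'/(1-\omega)=1+\omega+o(\omega).$$

Step 1 supplies the trap. □

### A.5 Proof of Theorem 5.1

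By homogeneity of SCAD, we may work in units where $\lambda_C=2$. The map $\Theta=\mathrm{prox}_{P_C/2}$ is odd and continuous, and

$$|\Theta(u)-u|\le1,\qquad\Theta(c-1)=c\ \ (-2<c<0),\qquad\Theta(c)=c\ \ (|c|\ge2a). \tag{A.4}$$

We first construct a three-dimensional iteration and then embed it in RoLL.

Let $h_1,h_2\in(0.99,1)$ and $h_3=(3-h_1-h_2)/4<0.3$. Let $e=(0,0,1)^\top$ and $(w_1,w_2,w_3)=(\frac16,\frac16,\frac23)$. Choose a symmetric $H$ with eigenvalues $h_j$ and orthonormal eigenvectors $v_j$ satisfying $\langle v_j,e\rangle^2=w_j$. Consider

$$y_{t+1}=H\tilde y_t+\nu+k_te,\qquad k_t=\Theta(s_t)-s_t,\qquad s_t=\langle e,H\tilde y_t+\nu\rangle. \tag{A.5}$$

Until the end of Step 3, take $\nu=0$. The coordinates $z^j_t=\langle v_j,e\rangle\langle v_j,y_t\rangle$ satisfy

$$z^j_{t+1}=h_j\tilde z^j_t+w_jk_t,\qquad c_t:=\langle e,y_t\rangle=z_t^1+z_t^2+z_t^3. \tag{A.6}$$

Since $3h_3<0.9$, the homogeneous part of $z^3$ contracts by a factor $0.9$ every two steps, and its forced part is bounded by $10$.

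**Step 1: a large periodic orbit.** Temporarily set $\beta_t=1$ and $h_1=h_2=h=\cos^2\phi$, where

$$\phi=\pi/K-\upsilon/K^3,\qquad\upsilon\in[0,\pi^3],$$

and $K$ is large. Prescribe inputs $k^\circ_{jK}=(-1)^j$ for $j\in\mathbb Z$, and $k_t^\circ=0$ otherwise. The bounded solution of (A.6) changes sign under $t\mapsto t+K$ and depends continuously on $\upsilon$. Denote its values of $z^1+z^2$ and $c$ by $z^\circ$ and $c^\circ$.

The characteristic roots for $z^\circ$ are $\xi=\cos\phi\,e^{i\phi}$ and $\bar\xi$. Summing the impulse response $\Im\xi^s/\Im\xi$ gives, for $1\le s\le K$,

$$z_s^\circ=\frac{\cos^{s-1}\phi\;\sin(s\phi-\alpha)}{3\sin\phi\,|1+\xi^K|},\qquad\alpha=\arg(1+\xi^K). \tag{A.7}$$

We have $1+\xi^K=1-\cos^K\!\phi\,e^{-i\upsilon/K^2}$ and $\cos^K\phi=1-\pi^2/(2K)+O(K^{-2})$. Hence

$$|1+\xi^K|\asymp K^{-1},\qquad\alpha=2\upsilon/(\pi^2K)+O(K^{-2}).$$

Thus $z_1^\circ$ is positive of order $K$ at $\upsilon=0$, and negative of order $K$ at $\upsilon=\pi^3$. By continuity, some $\upsilon$ gives $c_1^\circ=-1$. Then $|z_1^\circ|\le11$, so $\alpha=\phi+O(K^{-2})$. Substitution in (A.7) yields, with absolute constants,

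$$z_s^\circ\asymp K^2\sin\{(s-1)\pi/K\},\qquad2\le s\le K. \tag{A.8}$$

Fix $K$ so large that $c_s^\circ>2a+30$ for $2\le s\le K$ and $21\cdot0.9^{(K-1)/2}<1/4$. By (A.4), the prescribed inputs are exactly those generated by (A.5). The constants in Steps 2 and 3 may depend on $K$.

**Step 2: reaching the orbit from rest.** Restore the given schedule. For $h'$ near $h$, define $\phi(h')$ and $\xi(h')$ as above. If $z_{t+1}=h'\tilde z_t$ and $W_t=z_t-\bar\xi(h')z_{t-1}$, then

$$W_{t+1}=\xi(h')W_t+O(1-\beta_t)|W_t|, \tag{A.9}$$

uniformly in $h'$. These recursions are thus uniformly exponentially stable, so bounded inputs produce uniformly bounded responses.

Let $Z_t(h')$ be the value of $W_t$ when $z_{-1}=z_0=1$. It never vanishes, because $z_1=h'\ne0$ and the recursion is invertible for $t\ge2$. By (A.9), $|Z_T(h')|\gtrsim0.99^T$, and a branch of the argument that is continuous in $h'$ satisfies

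$$\arg Z_T(h')=T\phi(h')+o(T).$$

The intermediate value theorem therefore provides $h'_T\to h$ such that $Z_T(h'_T)/Z_T(h)$ is purely imaginary.

Take $h_1=h$ and $h_2=h'_T$. Start (A.5) from rest, with $z_0^1,z_0^2$ free and $z_0^3=-z_0^1-z_0^2$, so that $c_0=0$. Define $W^j$ from $z^j$ and $h_j$. Then

$$W_T^1+W_T^2=z_0^1Z_T(h_1)+z_0^2Z_T(h_2)+r_T(z_0^1,z_0^2).$$

The remainder $r_T$ is the response to the inputs $k_t$. It is continuous, and bounded uniformly in $T$ and in the starting point because $|k_t|\le1$. The linear part is an isomorphism from $\mathbb R^2$ to $\mathbb C$. Brouwer's fixed-point theorem thus gives a starting point with

$$W_T^1+W_T^2=z_2^\circ-\bar\xi z_1^\circ.$$

The two linear terms are orthogonal and have bounded sum. Hence $W_T^1$ and $W_T^2$ are bounded uniformly in $T$, and $|z_0^3|\lesssim0.99^{-T}$. Since $\sqrt{0.9}<0.99$, we also get $|z_T^3|,|z_{T-1}^3|\le11$ for large $T$.

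**Step 3: staying near the orbit.** From time $T$ onward, drive (A.6) with the prescribed inputs $k^\circ_{t-T+2}$. The states remain uniformly bounded. As $T\to\infty$, both $|h_2-h|$ and $\sup_{t\ge T}(1-\beta_t)$ tend to zero. Exponential stability therefore gives, uniformly in $t\ge T$,

$$z_t^1+z_t^2=z^\circ_{t-T+2}+o(1),\qquad|c_t-c^\circ_{t-T+2}|\le21\cdot0.9^{(t-T)/2}+o(1).$$

The first time at which $|c^\circ_{t-T+2}|=1$ is $t=T+K-1$. For large $T$, the error in $c_t$ is thus below $1/2$ at all such times, and below $22$ at every time. By (A.4) and induction, the prescribed inputs are the actual inputs.

Fix such a $T$. The state at time $T$ is continuous in $\nu$, and the subsequent linear recursions are stable. The strict inequalities above therefore persist for all sufficiently small $\nu$. In particular, $y_t$ is bounded and does not converge. With $Q=2(I-H)$,

$$y_t^\top Qy_t=2\sum_j(1-h_j)(z_t^j)^2/w_j\gtrsim K^{-2}(z_t^1+z_t^2)^2.$$

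By (A.8), the lower limit of its running average is at least an absolute constant times $K^2$.

**Step 4: embedding in RoLL.** Our choice of $h_3$ gives $Q_{33}=1$ and $\mathrm{tr}\,Q=6h_3<2$. We can therefore write

$$Q=\begin{pmatrix}\ell\ell^\top+E&\ell\\\ell^\top&1\end{pmatrix},\qquad E\succ0,\qquad\ell\ell^\top+E\prec I.$$

Give $X$ the first row $(\ell^\top,0)$. Choose the other rows to have norms $O(n^{-1/2})$ and Gram matrix $\mathrm{diag}(E,1)$. Then $\|X\|_2=1$. Define $B_1^*,B_2^*$ by $y_0=(-B_1^*,-B_2^*,0)^\top$, and set $B_3^*=10a\lambda_C$.

Consider the reduced problem in which $P_B$ is dropped and all shifts except the first, $c$, are fixed at zero. In this problem, $y=(B_1-B_1^*,B_2-B_2^*,c)^\top$ follows (A.5). The vector $\nu$ is centered Gaussian with variance $O(1/\log n)$, so it tends to zero in probability.

The third coefficient decouples. It equals $\hat B_3(1-p_t)$, where $\hat B_3$ is its least-squares value, $p_{t+1}=\tilde p_t/2$ and $p_{-1}=p_0=1$. The quantity $p_t^2+(p_t-p_{t-1})^2$ at least halves at each step, so $|p_t|\le2^{-t/2}$.

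With probability tending to one, $\nu$ is as small as Step 3 requires, $|\hat B_3-B_3^*|\le\lambda_C$, and $\max_i|\mathcal E_i|\le3\lambda_C/4$. On this event, for large $n$, the reduced run is also the RoLL run, by induction:

- Every updated third coefficient exceeds $a\lambda_B$, so the proximal step for $B$ is the identity.
- Every residual with $i\ge2$ has size at most $3\lambda_C/4+O(n^{-1/2})<\lambda_C$, so its shift remains zero.

Since $\mathrm{Err}_t\ge y_t^\top Qy_t$, restoring the units gives an average error of at least a constant times $K^2\sigma^2\log n$. Choosing $K$ large proves (a).

For (b), the relative concavity is $\omega=1/\{2(a-1)\}$, so Theorem 4.1 applies to the reduced problem. Descent and $Q\succ0$ bound its iterates uniformly over the admissible schedules. The same induction therefore identifies them with the RoLL iterates.

Every cluster point is stationary for the reduced problem. Take the inner product of its stationarity equation with $(B-B^*,c)$. Every subgradient $s$ of $P_C$ at $c$ satisfies $cs\ge0$. Thus $r=X(B-B^*)+ce_1$, where $e_1$ is the first basis vector of $\mathbb R^n$, satisfies $\|r\|^2\le\langle\mathcal E,r\rangle$. Hence $\|r\|\le\|\Pi\mathcal E\|$, where $\Pi$ projects onto the span of $e_1$ and the columns of $X$. □

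## B Limitations and Future Work

These are worst-case results and do not say how often traps occur for typical designs. The traps in Theorems 4.2 and 4.4 are entered with nonzero velocity, whereas Theorems 4.3 and 5.1 start from rest. The negative results concern prescribed schedules. We have not analyzed the particular three-point line search of [5], although Theorem 4.1 covers it once its momentum is capped. Convergence at exactly $\beta^*$ remains open, as do the exact thresholds for SCAD and MCP at fixed $\omega$ and for the logistic loss.
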